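# Tracking One Score at a Time: A Short Optimality Proof for Best Arm Identification with Post-Action Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Shahverdikondori, Abouei, Rezaeimoghadam and Kiyavash: their Separator Track and Stop algorithm has asymptotically optimal expected sample complexity for best arm identification with a separator post-action context. The original proof shows that the context frequencies approach the set of optimal allocations, using set-valued continuity and a geometric contraction argument. We avoid this step. The sampling rule, G-tracking, corrects a deficit in every nonnegative linear score of the context counts, and the evidence needed for stopping is a minimum of such scores. The analysis therefore reduces to a one-dimensional last-passage argument and a Chernoff bound. The algorithm, its threshold, the assumptions and the constant are unchanged.

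## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses an arm and observes a random reward. Fixed-confidence *best arm identification* (BAI) asks for the arm with the largest mean, with error probability at most $\delta$ and with as few samples as possible. The Track-and-Stop method [GK16] is optimal as $\delta\to0$. It estimates the ideal sampling proportions, follows them, and stops by a likelihood ratio test.

Shahverdikondori et al. [SARK25] study a variant in which the action $X$ produces an observed *post-action context* $Z$ as well as a reward $Y$. The context is a *separator* if $Y$ depends on $X$ only through $Z$. The information collected then depends on the context counts, which the learner controls only in distribution. Their algorithm, Separator Track and Stop (STS), steers these counts with a rule called *G-tracking*. Their main theorem [SARK25, Theorem 3.3] states that STS is asymptotically optimal. The difficulty is that the optimal proportions need not be unique, so the targets being tracked may never converge.

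**Motivating Example.** Suppose that the targets alternate between $(0.2,0.2,0.6)$ and $(0.4,0.4,0.2)$, and that frequencies $v$ yield evidence against some alternative at rate $2v_1+v_3$. Both targets have rate $1$. Keeping each frequency between its two target values is not enough, since $(0.2,0.4,0.4)$ has rate only $0.8$. G-tracking, however, places the target on the segment between the current frequencies and the next context distribution. Whenever the current rate is below $1$, the next round therefore has expected rate at least $1$. Our proof applies this observation to each alternative separately.

**Comparison to closely related work.** The balancing of individual coordinates is noted in [SARK25], but the proof there takes another route. It establishes convexity and upper hemicontinuity of the set of optimal allocations. It then contracts the distance to a neighborhood of that set using similar triangles, and returns to the stopping statistic through Berge's maximum theorem. The recent extension to unknown context distributions [ASEK26] again invokes convexity and upper hemicontinuity.

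The closest work in method is [PBC25], which, following [DKM19], bounds the stopping statistic through the *values* of the targets. We borrow that viewpoint. Their analysis concerns cumulative tracking, where the counts stay close to the sum of past targets by design. G-tracking does not track that sum, and Lemma C.2 supplies the replacement. Appendix A gives further credits.

**Contributions.** We prove the separator upper bound (Theorem 3.3) at full strength, without any continuity, convexity or uniqueness property of the optimizer set. The whole proof consists of Appendices B and C.3, and its only outside tools are the Cauchy–Schwarz inequality and Hoeffding's lemma. For completeness, we also include the standard arguments for the matching lower bound and for correctness, neither of which is used in that proof. We do not treat the non-separator model from the appendix of [SARK25].

## 2 Preliminaries and Problem Setup

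**Notations.** We write $[n]=\{1,\dots,n\}$ and $\langle x,y\rangle=x^\top y$. The Kullback–Leibler divergence between Bernoulli laws with parameters $x$ and $y$ is $d_B(x,y)$. A matrix $\mathcal A$ has columns $\mathcal A_i$, whose convex hull is $\operatorname{conv}(\mathcal A)$.

**Best arm identification with post-action context problem.** There are $n\ge2$ arms and $k$ contexts. Pulling arm $i$ in round $t$ produces a context $Z_t$ with law $\mathcal A_i$, followed by a reward $Y_t\sim\mathcal N(\mu_{Z_t},1)$. The vector $\mu\in\mathbb R^k$ is unknown.

Let $\mathcal I$ be the set of $\nu\in\mathbb R^k$ for which $i\mapsto\langle\mathcal A_i,\nu\rangle$ has a unique maximizer $i^*(\nu)$. For $\nu\in\mathcal I$, put
$$
\Delta_i(\nu)=\langle \mathcal A_{i^*(\nu)}-\mathcal A_i,\nu\rangle,
\qquad
\operatorname{Alt}(\nu)=\{\lambda\in\mathcal I: i^*(\lambda)\ne i^*(\nu)\}.
$$
An algorithm with stopping time $\tau$ and output $\hat i$ is *$\delta$-correct* if $\mathbb P_\mu(\tau<\infty,\ \hat i\ne i^*(\mu))\le\delta$ for all $\mu\in\mathcal I$.

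Let $N_j(t)$ count the occurrences of context $j$ in the first $t$ rounds, and let $\hat\mu_j(t)$ be the average of the corresponding rewards. The learner draws the arm of round $t$ from a distribution $\pi(t)$ chosen using the past. Given the past and this choice, $Z_t$ has law $p(t)=\mathcal A\pi(t)\in\operatorname{conv}(\mathcal A)$, which we call the *policy*.

**Summary of Assumptions.** As in [SARK25], the matrix $\mathcal A$ is known, $\mu\in\mathcal I$, and $a:=\min_{j,i}\mathcal A_{j,i}>0$. In particular, every point of $\operatorname{conv}(\mathcal A)$ has all coordinates at least $a$.

### 2.1 Characteristic Time

For $v\in(0,\infty)^k$ and $\nu\in\mathcal I$, define
$$
F(v,\nu)=\min_{i\ne i^*(\nu)}\frac{\Delta_i(\nu)^2}{2\sum_{j}(\mathcal A_{j,i^*(\nu)}-\mathcal A_{j,i})^2/v_j},
\qquad
\frac1{T^*}=\max_{v\in\operatorname{conv}(\mathcal A)}F(v,\mu).
\tag{1}
$$
The function $F(\cdot,\nu)$ is positive and continuous on the compact set $\operatorname{conv}(\mathcal A)$, so it has a maximizer there and $0<T^*<\infty$. The constant $T^*$ is called $T_S^*(\mu,\mathcal A)$ in [SARK25]. The following standard identity writes $F$ as a minimum of nonnegative linear functions of $v$.

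**Proposition 2.1.** *For $\nu\in\mathcal I$, let $H(\nu)$ be the set of $\lambda\in\mathbb R^k$ such that $\langle\mathcal A_{i^*(\nu)}-\mathcal A_i,\lambda\rangle\le0$ for some $i\ne i^*(\nu)$. Then, for every $v\in(0,\infty)^k$,*
$$
F(v,\nu)=\min_{\lambda\in H(\nu)}\ \sum_j v_j\frac{(\nu_j-\lambda_j)^2}{2}.
$$

## 3 Separator Context

This section recalls the algorithm and the three separator results of [SARK25], with their original numbering. The proofs are in Appendix C.

### 3.1 Lower Bound

**Theorem 3.1 (Separator Lower Bound).** *Suppose that the columns of $\mathcal A$ are distinct and $\delta<1/2$. Every $\delta$-correct algorithm satisfies $\mathbb E_\mu[\tau]\ge T^*d_B(\delta,1-\delta)$.*

Distinct columns make $\mathcal I$ dense in $\mathbb R^k$, a fact the original proof also uses. The upper bound below does not need this condition.

### 3.2 Learning Algorithm

STS first pulls arms in any manner until every context has appeared. It then uses the following two rules.

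**Stopping Rule.** Let $\hat\Lambda(t)=F(N(t),\hat\mu(t))$. The stopping time $\tau_\delta$ is the first $t$ at which $\hat\mu(t)\in\mathcal I$ and $\hat\Lambda(t)>\hat c_t(\delta)$, and the output is then $i^*(\hat\mu(t))$. The threshold is
$$
\hat c_t(\delta)=2\sum_j\ln\bigl(4+\ln N_j(t)\bigr)+kC^g\!\left(\frac{\ln(1/\delta)}k\right),
\qquad
C^g(x)=\min_{1/2<\eta<1}\frac{g(\eta)+x}{\eta},
\tag{2}
$$
where $g(\eta)=2\eta-2\eta\ln(4\eta)+\ln\zeta(2\eta)-\frac12\ln(1-\eta)$ and $\zeta$ is the Riemann zeta function.

In [SARK25] the statistic is also written as an infimum over $\operatorname{Alt}(\hat\mu(t))$. Since this set is contained in $H(\hat\mu(t))$, that form stops no later, so Theorem 3.3 covers it too.

**Lemma 3.2.** *With any sampling rule, this stopping rule is $\delta$-correct.*

**Sampling Rule.** If $\hat\mu(t)\in\mathcal I$, G-tracking picks any target
$$
w(t)\in\operatorname*{argmax}_{v\in\operatorname{conv}(\mathcal A)}F(v,\hat\mu(t)).
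$$
It follows the ray from $N(t)/t$ through $w(t)$ and takes as $p(t+1)$ the last point of this ray in $\operatorname{conv}(\mathcal A)$. If $w(t)=N(t)/t$, or if $\hat\mu(t)\notin\mathcal I$, we allow any policy. We use only the following property:
$$
w(t)\ \text{ lies on the closed segment from }\ N(t)/t\ \text{ to }\ p(t+1).
\tag{3}
$$
The proof therefore also covers the variants in [SARK25] that stop partway along the ray beyond $w(t)$.

**Theorem 3.3 (Separator Upper Bound).** *For every $\mathcal A$ with $a>0$ and every $\mu\in\mathcal I$, STS satisfies*
$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le T^*.
$$

In outline, accurate estimates change $F$ by a factor $1+o(1)$, uniformly in $v$. Every late target therefore collects evidence against every alternative at rate at least $(1-o(1))/T^*$. By (3), the actual counts collect it at the same rate, so the statistic crosses the threshold by about round $T^*\ln(1/\delta)$.

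## 4 Conclusion

The optimality of STS follows from the fact that linear maps preserve property (3). This lets us check the tracking one alternative at a time, on the real line, where it does not matter whether the targets converge. Positivity of $\mathcal A$ is used both to explore all contexts and to absorb the sampling noise. A natural next step is to adapt the argument to the forced exploration used in [ASEK26].

# Appendix

Appendix A discusses earlier work, Appendix B proves Proposition 2.1, and Appendix C proves the results of Section 3. The proof of the main theorem, in C.3, is independent of C.1 and C.2.

## A Further Discussion on Related Work

**Best Arm Identification.** Bounding the expected stopping time through a sequence of good events with summable failure probabilities is the scheme of [GK16]. Non-unique optimal allocations are treated in [DK19, JP20] by tracking cumulative targets and proving convergence to the optimizer set.

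**Mediator Feedback.** The works [PMR23, RKKN23] use the same feedback model, but seek the best context instead of the best action. Both track cumulative targets over the actions, so their results do not apply to G-tracking.

**Approachability and Queues.** Controlling a vector average through half-spaces is an idea of Blackwell [Bla56]. Looking back to the last time without a deficit is a classical device in queueing theory (cf. [Lin52]). Lemma C.2 applies these two ideas to G-tracking.

## B Proof of Proposition 2.1

Fix $i\ne i^*(\nu)$. Put $b=\mathcal A_{i^*(\nu)}-\mathcal A_i$ and $Q=\sum_j b_j^2/v_j$. Since $\langle b,\nu\rangle=\Delta_i(\nu)>0$, we have $Q>0$. If $\langle b,\lambda\rangle\le0$, the Cauchy–Schwarz inequality gives
$$
\Delta_i(\nu)^2\le\langle b,\nu-\lambda\rangle^2\le Q\sum_jv_j(\nu_j-\lambda_j)^2 .
$$
The choice $\lambda_j=\nu_j-\Delta_i(\nu)b_j/(Qv_j)$ satisfies $\langle b,\lambda\rangle=0$ and gives equality throughout. Divide by $2Q$ and minimize over $i$. ∎

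## C Proofs of Section 3

We abbreviate $i^*=i^*(\mu)$, $\Delta_i=\Delta_i(\mu)$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. For $\lambda\in\mathbb R^k$, let $\ell^\lambda$ be the nonnegative vector with entries $(\mu_j-\lambda_j)^2/2$. Proposition 2.1 then reads
$$
F(v,\mu)=\min_{\lambda\in H(\mu)}\langle\ell^\lambda,v\rangle.
\tag{4}
$$
In C.1 and C.2 we regard the contexts as the arms of a $k$-armed Gaussian bandit. Since $\mathcal A$ is known, drawing $Z_t$ amounts to a randomized sampling rule for this bandit.

### C.1 Proof of Theorem 3.1

We may assume $\mathbb E_\mu[\tau]<\infty$. The change-of-measure inequality [KCG16, Lemma 1] states that, for a bounded stopping time $\sigma$ and an event $B$ determined by time $\sigma$,
$$
\langle\ell^\lambda,\mathbb E_\mu N(\sigma)\rangle\ge d_B\bigl(\mathbb P_\mu(B),\mathbb P_\lambda(B)\bigr).
$$
Take $\lambda\in\operatorname{Alt}(\mu)$, $\sigma=\min(\tau,h)$ and $B=\{\tau\le h,\ \hat i=i^*\}$. Correctness gives $\mathbb P_\lambda(B)\le\delta$ and $\lim_{h\to\infty}\mathbb P_\mu(B)\ge1-\delta$. Hence
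$$
\langle\ell^\lambda,\mathbb E_\mu N(\tau)\rangle\ge d_B(1-\delta,\delta)=d_B(\delta,1-\delta).
$$
The columns are distinct, so the complement of $\mathcal I$ lies in finitely many hyperplanes. Thus $\operatorname{Alt}(\mu)=H(\mu)\cap\mathcal I$ is dense in the union of half-spaces $H(\mu)$, and the inequality extends to all $\lambda\in H(\mu)$.

Finally,
$$
\mathbb E_\mu N(\tau)=\mathcal A\sum_{s\ge1}\mathbb E_\mu[\mathbf 1\{\tau\ge s\}\pi(s)]=\mathbb E_\mu[\tau]\,v
$$
for some $v\in\operatorname{conv}(\mathcal A)$. By (4) and (1), $d_B(\delta,1-\delta)\le\mathbb E_\mu[\tau]F(v,\mu)\le\mathbb E_\mu[\tau]/T^*$. ∎

### C.2 Proof of Lemma 3.2

The Gaussian deviation inequality [KK21, Theorem 9] states that, under any sampling rule, with probability at least $1-\delta$,
$$
\sum_jN_j(t)\frac{(\hat\mu_j(t)-\mu_j)^2}2\le\hat c_t(\delta)
$$
for all $t$ at which every count is positive. If the algorithm stops at time $t$ with a wrong answer, then $\mu\in H(\hat\mu(t))$. By Proposition 2.1, the left side is then at least $\hat\Lambda(t)>\hat c_t(\delta)$. An error therefore has probability at most $\delta$. ∎

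### C.3 Proof of Theorem 3.3

Let the sampling rule run forever, which does not affect $\tau_\delta$. Time is counted from the first pull, including initialization. Put
$$
P(s)=\sum_{q\le s}p(q),\qquad S_j(s)=\sum_{q\le s}\mathbf 1\{Z_q=j\}(Y_q-\mu_j),
$$
and define the good event
$$
\mathcal E_t=\Bigl\{\|N(s)-P(s)\|_\infty\le t^{2/3}\ \text{ and }\ \|S(s)\|_\infty\le t^{2/3}\ \text{ for all } s\le t\Bigr\}.
$$

**Lemma C.1.** *For every $t\ge1$, we have $\mathbb P_\mu(\mathcal E_t^c)\le4kt\exp(-t^{1/3}/2)$.*

*Proof.* Let $M$ be one of the $2k$ processes $N_j-P_j$ and $S_j$. Its increments $\xi$ satisfy $\mathbb E[e^{\theta\xi}\mid\text{past}]\le e^{\theta^2/2}$ for all real $\theta$. For $N_j-P_j$ this is Hoeffding's lemma, since $\xi$ is conditionally centered and $|\xi|\le1$. For $S_j$ it holds because, given also the context, $\xi$ is either zero or standard Gaussian.

Hence $\mathbb E e^{\theta M(s)}\le e^{\theta^2t/2}$ for $s\le t$. Markov's inequality with $\theta=\pm t^{-1/3}$ gives $\mathbb P(|M(s)|>t^{2/3})\le2\exp(-t^{1/3}/2)$. Sum over the $2k$ processes and the $t$ times. ∎

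The next lemma is deterministic and contains the whole analysis of G-tracking.

**Lemma C.2.** *Let $1\le m<t$ be integers and let $r\ge0$. Consider a sample path on which $\|N(s)-P(s)\|_\infty\le r$ for all $s\le t$, and on which a target $w(s)\in\operatorname{conv}(\mathcal A)$ satisfying (3) is defined for all $m\le s<t$. Then, for every $\ell\in[0,\infty)^k$,*
$$
\langle\ell,N(t)\rangle\ \ge\ \Bigl(t-m-\frac{2r}a\Bigr)\min_{m\le s<t}\langle\ell,w(s)\rangle .
$$

*Proof.* Let $c$ denote the minimum. All coordinates of the targets are at least $a$, so $c\ge a\|\ell\|_1$. Therefore
$$
|\langle\ell,N(s)-P(s)\rangle|\le cr/a\qquad\text{for all } s\le t.
\tag{5}
$$
Let $u$ be the smallest integer in $[m,t]$ such that $\langle\ell,N(s)\rangle<cs$ for all $u\le s<t$. It exists because the condition is vacuous for $u=t$.

We have $\langle\ell,N(u)\rangle\ge c(u-m)$. This is trivial if $u=m$. Otherwise, minimality gives $\langle\ell,N(u-1)\rangle\ge c(u-1)\ge c(u-m)$, and counts only increase.

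For $u\le s<t$, we have $\langle\ell,N(s)/s\rangle<c\le\langle\ell,w(s)\rangle$. By (3), the last quantity lies between $\langle\ell,N(s)/s\rangle$ and $\langle\ell,p(s+1)\rangle$. Hence $\langle\ell,p(s+1)\rangle\ge c$. Summing over these $s$ and applying (5) at times $u$ and $t$, we obtain
$$
\langle\ell,N(t)\rangle\ \ge\ \langle\ell,N(u)\rangle+\langle\ell,P(t)-P(u)\rangle-\frac{2cr}a\ \ge\ c(u-m)+c(t-u)-\frac{2cr}a ,
$$
which is the claim. ∎

We now prove the theorem. Set
$$
r=t^{2/3},\qquad m=\lceil t^{5/6}\rceil,\qquad \rho=\frac{2r}{(am-r)\Delta_{\min}},
$$
so that $\rho\to0$ as $t\to\infty$. Take $t$ large enough that $am>r$, $\rho<1$ and $t>m+2r/a$, and suppose that $\mathcal E_t$ holds.

**The targets are nearly optimal.** Let $m\le s\le t$. For each $j$, we have $N_j(s)\ge P_j(s)-r\ge am-r>0$. So initialization has ended by round $m$, and
$$
|\hat\mu_j(s)-\mu_j|=\frac{|S_j(s)|}{N_j(s)}\le\frac r{am-r}.
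$$
Since $\|\mathcal A_{i^*}-\mathcal A_i\|_1\le2$, it follows that
$$
|\langle\mathcal A_{i^*}-\mathcal A_i,\hat\mu(s)\rangle-\Delta_i|\le\rho\Delta_i\qquad\text{for every } i\ne i^*.
$$
Thus $\hat\mu(s)\in\mathcal I$ and $i^*(\hat\mu(s))=i^*$. In particular, the target $w(s)$ is defined. Replacing $\mu$ by $\hat\mu(s)$ changes only the numerators in the definition of $F$, so
$$
(1-\rho)^2F(v,\mu)\le F(v,\hat\mu(s))\le(1+\rho)^2F(v,\mu)\qquad\text{for all }v\in(0,\infty)^k.
\tag{6}
$$
Because $w(s)$ maximizes $F(\cdot,\hat\mu(s))$ over $\operatorname{conv}(\mathcal A)$, the two sides of (6) give
$$
F(w(s),\mu)\ \ge\ \frac{F(w(s),\hat\mu(s))}{(1+\rho)^2}\ \ge\ \frac{(1-\rho)^2}{(1+\rho)^2}\cdot\frac1{T^*}.
\tag{7}
$$

**The statistic grows at the optimal rate.** Apply Lemma C.2 to $\ell^\lambda$ for every $\lambda\in H(\mu)$. The lemma holds path by path, so no union bound over $\lambda$ is needed. Minimizing over $\lambda$ and using (4) gives
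$$
F(N(t),\mu)\ge\Bigl(t-m-\frac{2r}a\Bigr)\min_{m\le s<t}F(w(s),\mu).
$$
Combining this with (7), and with (6) at $s=t$ and $v=N(t)$, we find that on $\mathcal E_t$,
$$
\hat\Lambda(t)\ \ge\ \frac{(1-\rho)^4}{(1+\rho)^2}\cdot\frac{t-m-2r/a}{T^*}\ =\ (1-o(1))\frac t{T^*}.
\tag{8}
$$
The $o(1)$ term is deterministic and does not depend on $\delta$.

**Bounding the stopping time.** Fix $\eta\in(1/2,1)$. By (2),
$$
\hat c_t(\delta)\le2k\ln(4+\ln t)+\frac{kg(\eta)+\ln(1/\delta)}\eta .
$$
Together with (8), this gives a deterministic integer $t_0$, independent of $\delta$, such that for all $t\ge t_0$, on $\mathcal E_t$,
$$
\hat\Lambda(t)-\hat c_t(\delta)>\frac{\eta t}{T^*}-\frac{\ln(1/\delta)}\eta .
$$
Hence $\mathcal E_t\subseteq\{\tau_\delta\le t\}$ for all $t\ge t_0+\lceil\eta^{-2}T^*\ln(1/\delta)\rceil$. By Lemma C.1,
$$
\mathbb E_\mu[\tau_\delta]=\sum_{t\ge0}\mathbb P_\mu(\tau_\delta>t)\ \le\ \frac{T^*\ln(1/\delta)}{\eta^2}+t_0+1+\sum_{t\ge1}4kt\,e^{-t^{1/3}/2}.
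$$
The series converges and does not depend on $\delta$. Divide by $\ln(1/\delta)$, let $\delta\to0$, and then let $\eta\to1$. ∎
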